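# THE EXACT STATISTICAL PRICE OF POLYNOMIAL-TIME ENSEMBLE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which of two LLM ensembles is better depends only on the tasks where they disagree, but applying this principle to all ensembles of a given size is NP-hard. We ask what replaces it in polynomial time, and determine the resulting information rates exactly. Exhaustive search ensures that no rival has more exclusive successes than the selected ensemble. A polynomial-time selector must also concede a $1/(e-1)$ fraction of the tasks that both solve. Assuming $\mathrm{NP}\not\subseteq\mathrm{RP}$, this single correction gives the optimal polynomial-time error exponent for every target coverage. A known local search attains this exponent, and greedy selection does not.

We then consider confirming an $\alpha$-approximation with error probability $\delta$, where $2/5\le\alpha<1-1/e$. The optimal polynomial-time coefficient of $\log(1/\delta)$ in the number of tasks is $1/(\mathrm{OPT}\cdot\mathrm{kl}(1-1/e,\alpha))$. For large ensembles, computational efficiency therefore costs a factor of exactly $\log(1/\alpha)/\mathrm{kl}(1-1/e,\alpha)$ in the worst case, about 20 at $\alpha=1/2$. An unbounded gap remains even at constant confidence.

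## 1 INTRODUCTION

Consider choosing twenty model configurations out of a thousand, so that as many tasks as possible are solved by at least one of them. Running every configuration on a benchmark is feasible, but enumerating every ensemble is not. The selected ensemble then falls short for two reasons: the benchmark is finite and the search is approximate. Standard analyses bound the two errors separately, which leaves open how they interact.

Anonymous (2027) characterizes the statistical side. Each task falls into one of four cells according to which of two ensembles solves it, and only the two cells of disagreement determine the difficulty of comparison. That paper derives the optimal rate for identifying the best ensemble, proves that exact identification is computationally hard, and leaves polynomial-time rates open. We approach them by asking: *does a computational constraint have an exact description in the same four cells, and how many additional tasks does it cost?*

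**Our contributions.** We first show that such a description exists (Section 3). Let $p_{10}$, $p_{01}$, and $p_{11}$ be the fractions of tasks solved by only the selected ensemble, by only a rival, and by both. Exhaustive search enforces $p_{01}\le p_{10}$ against every rival. In polynomial time one can enforce

$$p_{01}\le p_{10}+\frac{p_{11}}{e-1},$$

and every point of this boundary is computationally unavoidable. A KL projection onto this region gives the optimal polynomial-time error exponent. The exponent has three phases, and in one of them efficiency costs nothing.

The same inequality gives a stopping rule that only counts the tasks solved by the current ensemble (Section 4). Its dependence on the confidence level is optimal among polynomial-time rules, including the constant. We also determine its worst-case loss against unrestricted rules run on the same instance.

Finally, we establish two limits (Section 5). Greedy selection has the optimal approximation ratio but a strictly suboptimal error exponent, which we compute. Lowering the confidence requirement does not remove the cost of efficiency.

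**Related Work.** Three lines of work are closest to ours.

*Coverage from samples.* Greedy achieves the ratio $1-1/e$ (Nemhauser et al., 1978), which is NP-hard to improve (Feige, 1998). For sampled tasks, Neoh et al. (2026) obtain this ratio with additive error $\varepsilon$ from $O(\varepsilon^{-2}\log(M/\delta))$ tasks, where $M$ is the number of ensembles. Kehne (2026) proves information-theoretic lower bounds for additive approximation. The sharpest multiplicative bound we know comes from influence maximization. Writing $\alpha^*=1-1/e$, Tang et al. (2015) obtain the ratio $\alpha^*-\varepsilon$ from

$$\frac{2\big(\alpha^*\sqrt{\log(2/\delta)}+\sqrt{\alpha^*\log(2M/\delta)}\big)^2}{\varepsilon^2\,\mathrm{OPT}}\tag{1}$$

samples. For $\varepsilon\le0.23$, our bound on the expected number of tasks is smaller by a factor of at least 2.5, up to rounding. As $\delta\downarrow0$ the factor exceeds 8, and we prove that no further improvement is possible.

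*Local search.* The potential used here is due to Filmus & Ward (2012), and closely related weights appear in Gairing (2009). Lindeboom et al. (2026) apply it to sampled ballots in order to handle matroid constraints. We claim no novelty for the algorithm, and Lemma 3.1 is a small refinement of its analysis. Our contribution is its statistical optimality.

*Statistical identification and computation.* Our change-of-measure argument follows Degenne & Koolen (2019), who treat problems with several correct answers without a computational constraint. Gaps between efficient and unrestricted learning are known under cryptographic assumptions (Decatur et al., 2000) and worst-case assumptions (Zhang et al., 2014; Blanc et al., 2025). Those results concern orders of magnitude. We know of no earlier exact polynomial-time information rate for coverage.

## 2 PRELIMINARIES

**Ensembles.** There are $m$ models, and an ensemble is a set of $k$ of them, where $1\le k<m$. Let $M:=\binom mk$. Each sampled task reveals an independent success vector $X\sim P$ on $\{0,1\}^m$. Write $U(X,S):=\max_{c\in S}X_c$, $v_P(S):=\mathbb E_P[U(X,S)]$, and $\mathrm{OPT}(P):=\max_Sv_P(S)$. We denote KL divergence by $D_{\mathrm{KL}}$ and its Bernoulli version by $\mathrm{kl}$. Logarithms are natural. Throughout,

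$$\alpha^*:=1-1/e,\qquad\gamma:=1/(e-1),\qquad\text{so that}\quad1+\gamma=1/\alpha^*.$$

**Tables.** The *table* of an ordered pair $(S,S')$ is the joint law $p=(p_{00},p_{10},p_{01},p_{11})$ of $(U(X,S),U(X,S'))$. On a sample, $n_{ij}$ denotes the number of tasks in cell $ij$. The first index always refers to the selected ensemble and the second to its rival.

**Selectors.** A *selector* receives $n$ tasks and returns an ensemble $\widehat S$, possibly at random. It is *efficient* if it always runs in time polynomial in $m$ and $n$. Given $0<b<a<1$, it *achieves exponent $E$ at $(a,b)$* if there is a polynomial $h$ such that

$$\Pr_P[v_P(\widehat S)\le b]\le e^{h(m)-nE}$$

for all $m,k,n$ and all $P$ with $\mathrm{OPT}(P)\ge a$. Some control of the prefactor is necessary, since enumeration takes time polynomial in $n$ once $n\ge2^m$.

**Stopping rules.** A sequential rule is *$\alpha$-correct* if, for every $P$ and every input $\delta\in(0,1)$, the probability that it stops with $v_P(\widehat S)<\alpha\,\mathrm{OPT}(P)$ is at most $\delta$. Its stopping time $\tau_\delta$ counts tasks. It is *efficient* if processing the first $n$ tasks takes time polynomial in $m$, $n$, and $\log(1/\delta)$.

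**Hardness.** Our computational lower bounds use the following result (Feige, 1998, proof of Theorem 5.3; see also Feige et al., 2004).

**Fact 2.1.** *Fix $\beta\in(\alpha^*,1)$. Given $k$ and subsets $F_1,\dots,F_{m_0}$ of a finite universe, each containing exactly a $1/k$ fraction of it, it is NP-hard to distinguish between two cases. In a YES instance, some $k$ sets cover the universe. In a NO instance, no $k$ sets cover more than a $\beta$ fraction.*

## 3 INFORMATION RATES UNDER A COMPUTATIONAL CONSTRAINT

This section determines how fast the error probability of an efficient selector can decay. We first give a guarantee that holds against all rivals at once (Section 3.1), and then show that it yields the exact exponent (Section 3.2).

### 3.1 A four-cell guarantee in polynomial time

The Filmus–Ward potential gives diminishing credit for solving a task repeatedly. For a list $L$ of $k$ models, with repetitions allowed, let $N_i(L)$ be the number of entries that solve task $i$. Define

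$$w_j:=\gamma\int_0^1e^t(1-t)^j\,dt,\qquad\Phi(L):=\sum_{i=1}^n\ \sum_{0\le j<N_i(L)}w_j.$$

> **Algorithm 1** Local-Search$(X_1,\dots,X_n)$
>
> 1. Start from any list $L$ of $k$ models.
> 2. While replacing one entry by some model increases $\Phi(L)$ by more than $1/(4k^3)$, make that replacement.
> 3. Return the models in $L$, padded to a set of size $k$.

**Lemma 3.1.** *Algorithm 1 is efficient, and its output $\widehat S$ satisfies*

$$n_{01}\le n_{10}+\gamma\,n_{11}\tag{2}$$

*against every ensemble $S'$. In particular, $\widehat S$ solves at least $\alpha^*$ times as many sampled tasks as $S'$.*

*Proof sketch.* Sum the local optimality conditions over all replacements of an entry by a member of $S'$, and bound the contribution of each cell. The full proof is in Appendix A.1.

Inequality (2) is stronger than the approximation ratio because it charges the entire loss to shared successes. For example, a rival whose successes are disjoint from those of $\widehat S$ cannot beat it at all.

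### 3.2 Exact error exponents

Define the sets of tables

$$\mathcal R_{\rm exact}:=\{p:p_{01}\le p_{10}\},\qquad\mathcal R_{\rm poly}:=\{p:p_{01}\le p_{10}+\gamma p_{11}\},$$

$$\mathcal B(a,b):=\{q:q_{01}+q_{11}\ge a,\ \ q_{10}+q_{11}\le b\}.$$

The first two describe what a selector can enforce on the sample. The third describes failure in the population. For each region $\mathcal R_\bullet$, let

$$E_\bullet(a,b):=\min\{D_{\mathrm{KL}}(p\|q):p\in\mathcal R_\bullet,\ q\in\mathcal B(a,b)\}.\tag{3}$$

The following result identifies these projections as the optimal exponents. Part (i) is a standard large-deviation calculation, included as the benchmark.

**Theorem 3.1.** *Fix $0<b<a<1$.*

*(i) Empirical maximization achieves exponent $E_{\rm exact}(a,b)$, and no selector achieves a larger one.*

*(ii) Algorithm 1 satisfies $\Pr_P[v_P(\widehat S)\le b]\le Me^{-nE_{\rm poly}(a,b)}$ whenever $\mathrm{OPT}(P)\ge a$.*

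*(iii) If an efficient selector achieves an exponent larger than $E_{\rm poly}(a,b)$, then $\mathrm{NP}\subseteq\mathrm{RP}$.*

*Proof sketch.* The upper bounds follow from convexity of the regions. For (iii), each model combines a set from Fact 2.1 with one of $2k$ disjoint groups of tasks. Varying the weights of the two parts reproduces any table on the boundary of $\mathcal R_{\rm poly}$. A selector with a larger exponent must avoid that table, and can do so only by solving the hard instance. The full proof is in Appendix A.3.

The projection can be evaluated explicitly. Let $z_0\approx1.990$ be the unique root of $z+1/z=1+z^\gamma$ in $(1,\infty)$. Set $\alpha_1:=z_0^{-2}\approx0.2525$ and $\alpha_2:=1/(1+\gamma z_0^{1+\gamma})\approx0.3665$.

**Corollary 3.1.** *Let $b=\alpha a$ with $0<\alpha<1$ and $a+b\le1$. Then $E_{\rm exact}=-\log(1-a(1-\sqrt\alpha)^2)$ and $E_{\rm poly}=-\log(1-a\,g(\alpha))$, where*

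$$g(\alpha)=\begin{cases}(1-\sqrt\alpha)^2,&\alpha\le\alpha_1,\\(z_0-1)(1/z_0-\alpha),&\alpha_1\le\alpha\le\alpha_2,\\1-e^{-\mathrm{kl}(\alpha^*,\alpha)},&\alpha_2\le\alpha\le\alpha^*,\\0,&\alpha\ge\alpha^*.\end{cases}$$

*The two exponents coincide if and only if $\alpha\le\alpha_1$.*

The proof is in Appendix A.4. The three nonzero phases correspond to different ways of failing. For small $\alpha$, the likeliest error is to select an ensemble whose successes are disjoint from those of the optimum, and here (2) concedes nothing. For large $\alpha$, its successes are nested inside those of the optimum. In between, they overlap partially.

## 4 STATISTICALLY OPTIMAL STOPPING IN POLYNOMIAL TIME

We now turn from selecting an ensemble to confirming its quality. The stopping rule of Anonymous (2027) minimizes the evidence over all rivals, which is itself a combinatorial problem. For approximate selection, (2) makes this search unnecessary: the number of tasks solved by $\widehat S$ already bounds the evidence against every rival from below. Write $K_\alpha:=\mathrm{kl}(\alpha^*,\alpha)$.

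> **Algorithm 2** Count-and-Stop$(\alpha,\delta)$
>
> For $n=1,2,\dots$, draw $X_n$ and compute $\widehat S_n$ by Algorithm 1. Return $\widehat S_n$ as soon as it solves at least $\alpha^*\log(M/\delta)/K_\alpha$ of the $n$ tasks.

Stopping after a prescribed number of successes, as in Dagum et al. (2000), adapts to the unknown value of $\mathrm{OPT}$. The next result shows that the resulting rate is optimal.

**Theorem 4.1.** *(i) For $\alpha\in[2/5,\alpha^*)$, Algorithm 2 is efficient and $\alpha$-correct. For every $\delta$ and every $P$ with $\mathrm{OPT}(P)>0$,*

$$\mathbb E_P[\tau_\delta]\le\frac1{\mathrm{OPT}(P)}\left\lceil\frac{\log(M/\delta)}{K_\alpha}\right\rceil.$$

*(ii) Fix $\alpha\in(0,\alpha^*)$, a rational $\mu\in(0,1]$, a constant $0<T<1/(\mu K_\alpha)$, an integer $k_0$, and a polynomial $h$. Suppose an efficient $\alpha$-correct rule satisfies $\mathbb E_P[\tau_\delta]\le h(m)+T\log(1/\delta)$ for all $\delta$ whenever $k\ge k_0$ and $\mathrm{OPT}(P)=\mu$. Then $\mathrm{NP}\subseteq\mathrm{RP}$.*

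*Proof sketch.* Each inadequate ensemble defines a test supermartingale, and (2) bounds its logarithm below by a multiple of the number of solved tasks. A faster rule could not justify returning any ensemble of coverage near $\alpha^*\mu$, so it would have to find a better one. The full proof is in Appendix B.1.

For $\alpha=\alpha^*-\varepsilon$, Pinsker's inequality gives $1/K_\alpha\le1/(2\varepsilon^2)$, which yields the comparison with (1). To measure the cost of efficiency, we next bound what an unrestricted rule can do on the same instance.

**Proposition 4.1.** *Let $\alpha\in[2/5,\alpha^*)$. Every $\alpha$-correct rule satisfies, on every $P$ with $\mathrm{OPT}(P)>0$,*

$$\liminf_{\delta\downarrow0}\frac{\mathbb E_P[\tau_\delta]}{\log(1/\delta)}\ge\frac1{\mathrm{OPT}(P)\log(1/\alpha+1/k)}.$$

*Moreover, some $\alpha$-correct rule has $\tau_\delta\le\lceil\log(2M/\delta)/\log(1/\alpha)\rceil$ whenever $\mathrm{OPT}(P)=1$.*

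The proof is in Appendix B.2. On every instance, Algorithm 2 is thus asymptotically within a factor $\log(1/\alpha+1/k)/K_\alpha$ of every correct rule. For large $k$, this factor tends to

$$\boxed{\ \frac{\log(1/\alpha)}{\mathrm{kl}(1-1/e,\ \alpha)}\ }$$

By Theorem 4.1(ii) with $\mu=1$, no efficient rule with polynomial additive overhead guarantees a smaller factor unless $\mathrm{NP}\subseteq\mathrm{RP}$. This price is about 8.4 at $\alpha=0.4$, 19.6 at $\alpha=0.5$, and 235 at $\alpha=0.6$. Computational hardness therefore raises evaluation cost well before the approximation threshold is reached.

## 5 LIMITS OF EFFICIENT ENSEMBLE SELECTION

The preceding results use local search and concern small error probabilities. Here we show that greedy cannot replace local search, and that a gap persists at constant error probability.

*Empirical greedy* repeatedly adds a model that solves the most sampled tasks not yet covered. Its guarantee also has a four-cell description. Define $E_{\rm gr}$ by (3) with

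$$\mathcal R_{\rm gr}:=\{p:p_{01}\le p_{10}+p_{01}\log(1+p_{11}/p_{01})\},$$

where the last term is zero if $p_{01}=0$.

**Theorem 5.1.** *For $0<b<a<1$, empirical greedy achieves exponent $E_{\rm gr}(a,b)$ and no larger one. If $b<\alpha^*a$ and $a+b<1$, then $E_{\rm gr}(a,b)<E_{\rm poly}(a,b)$.*

*Proof sketch.* Separating the greedy gains inside and outside a rival's successes gives $\mathcal R_{\rm gr}$, and a grid of tasks shows that it is tight. The optimal table for $\mathcal R_{\rm poly}$ can then be perturbed within $\mathcal R_{\rm gr}$ to reduce the divergence. The full proof is in Appendix C.1.

This loss differs from the one found by Anonymous (2027), where greedy spends tasks confirming intermediate choices. Here no intermediate choice is confirmed, and the loss comes from the ensemble that greedy returns.

For the second limit, suppose $\mathrm{OPT}(P)=1$. Empirical maximization then returns an ensemble that solves every sampled task, so it fails to reach coverage $\alpha^*$ with probability at most $M(\alpha^*)^n$. Hence $2.2\,k\log m+3$ tasks suffice for success probability $1/2$. Efficient selectors need more by an unbounded factor.

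**Theorem 5.2.** *Fix a rational $\varepsilon\in(0,1/64]$. Suppose an efficient selector, given $\lfloor k\log m/(80\varepsilon)\rfloor$ tasks, reaches coverage $\alpha^*-\varepsilon$ with probability at least $1/2$ whenever $\mathrm{OPT}(P)=1$. Then $\mathrm{NP}\subseteq\mathrm{RP}$.*

*Proof sketch.* Hide each member of a perfect ensemble among many slightly unreliable copies. A small sample can be simulated without knowing the reliable copies. A selector that misses them must compensate by solving the instance of Fact 2.1. The full proof is in Appendix C.2.

## 6 CONCLUSIONS AND FUTURE WORK

Polynomial time changes the four-cell comparison of ensembles by one term, a charge of $1/(e-1)$ on shared successes. This term determines the optimal error exponent for every target coverage, and the optimal confirmation rate for ratios from $2/5$ up to $1-1/e$. It also separates local search from greedy selection, although their approximation ratios agree.

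Two gaps remain. For $\alpha<2/5$, the lower bound in Theorem 4.1 holds, but we have not matched it. At constant confidence, the efficient cost of ratio $\alpha^*-\varepsilon$ when $\mathrm{OPT}=1$ lies between orders $k\log m/\varepsilon$ and $k\log m/\varepsilon^2$.

## A OMITTED PROOFS FOR SECTION 3

### A.1 Proof of Lemma 3.1

The weights are positive and decreasing, with $w_0=1$. For $j\ge1$, integration by parts gives $jw_{j-1}=w_j+\gamma$. Hence

$$jw_{j-1}\le w_1+\gamma=1.$$

Also,

$$w_{j-1}-w_j=\gamma\int_0^1e^t\,t(1-t)^{j-1}dt\ge\frac{\gamma}{j(j+1)}.$$

Since $0\le\Phi\le nk$, there are $O(nk^4)$ replacements. Finite precision suffices: it is enough to accept only gains above $1/(8k^3)$ and to stop only when none exceeds $1/(4k^3)$.

Let $L$ be the final list and fix $S'$. Sum the changes in $\Phi$ over the $k^2$ replacements of an entry of $L$ by a member of $S'$, and divide by $k$. The result is at most $1/(4k^2)$. A task solved by $N$ entries of $L$ and $N'$ members of $S'$ contributes

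$$\frac{(k-N)N'w_N-N(k-N')w_{N-1}}{k}=N'w_N-Nw_{N-1}+\frac{NN'}k(w_{N-1}-w_N),$$

where terms multiplied by $N$ vanish when $N=0$. This contribution is zero in cell 00, at least $1$ in cell 01, and at least $-1$ in cell 10. In cell 11 it is at least

$$-\gamma+\frac{\gamma}{k(N+1)}\ge-\gamma+\frac1{4k^2}.$$

Therefore

$$n_{01}-n_{10}-\gamma n_{11}\le\frac{1-n_{11}}{4k^2}.$$

If $n_{11}\ge1$, this gives (2). If $n_{11}=0$, the left side is an integer smaller than one, and (2) again follows. Padding only moves tasks from cell 01 to 11 or from 00 to 10, which preserves (2). Finally, (2) implies $n_{01}+n_{11}\le(1+\gamma)(n_{10}+n_{11})$. ∎

### A.2 Two tools for lower bounds

In the lower bounds, each task carries an independent uniform mark that the algorithm does not see. Any event can then be enlarged to have any prescribed greater probability. Reweighting the marked tasks still induces a distribution on success vectors.

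**Lemma A.1.** *Let $P\ll Q$ be task distributions with $\log(dP/dQ)\le\phi$, $P$-almost surely. Suppose $\phi$ takes values in an interval of length $\omega>0$ and $\mathbb E_P\phi\le r$. Then, for every $\xi>0$ and every event $\mathcal E$ determined by $n$ tasks and independent internal randomness,*

$$\Pr_P[\mathcal E]\le e^{n(r+\xi)}\Pr_Q[\mathcal E]+e^{-2n\xi^2/\omega^2}.$$

*Proof.* Where the sum of $\phi$ over the tasks is at most $n(r+\xi)$, the likelihood ratio is at most $e^{n(r+\xi)}$. Hoeffding's inequality bounds the probability of the complement. ∎

Let $e_{ij}$ denote the table concentrated on cell $ij$.

**Lemma A.2.** *For each of the regions $\mathcal R_{\rm exact},\mathcal R_{\rm poly},\mathcal R_{\rm gr}$ and every $\xi>0$, there are a table $p$ satisfying its defining inequality with equality and a table $q\in\mathcal B(a,b)$ with positive entries such that $D_{\mathrm{KL}}(p\|q)<E_\bullet+\xi$. This bound also holds for all tables sufficiently close to $p$.*

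*Proof.* Start from a minimizing pair in (3). The table $e_{01}$ lies in $\mathcal B(a,b)$ and outside the region. Mix both members of the pair with $e_{01}$, using the same weight, until the first reaches the boundary. By joint convexity, the divergence does not increase.

Next mix the second member, with small weight $\eta$, with the product table whose marginals are $b$ and $a$. All its entries become positive, and the divergence increases by at most $-\log(1-\eta)$. The final claim follows by continuity. ∎

### A.3 Proof of Theorem 3.1

**Upper bounds.** For a closed convex set $\mathcal R$, the empirical distribution of $n$ draws from $q$ lies in $\mathcal R$ with probability at most $\exp(-n\min_{p\in\mathcal R}D_{\mathrm{KL}}(p\|q))$ (Csiszár, 1984).

Let $S^*$ be optimal under $P$. If $v_P(S)\le b$, the true table of $(S,S^*)$ lies in $\mathcal B(a,b)$. If Algorithm 1 returns $S$, the empirical table lies in $\mathcal R_{\rm poly}$ by Lemma 3.1. A union bound over $S$ proves (ii). The same argument with $\mathcal R_{\rm exact}$ applies to empirical maximization.

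**Unrestricted lower bound.** Take $p,q$ from Lemma A.2 for $\mathcal R_{\rm exact}$, and let $m=2$, $k=1$, and $P=p$. Since $p_{01}=p_{10}$, each model has table $p$ against the other. Change this table to $q$. If a selector achieves exponent $E>E_{\rm exact}+2\xi$, Lemma A.1 shows that it returns each of the two models with $P$-probability tending to zero as $n\to\infty$. This is impossible.

**Computational lower bound.** Suppose an efficient selector achieves exponent $E_{\rm poly}+3\xi$ with polynomial $h$. By Lemma A.2, we can fix positive tables $p,q$, with $p$ rational and $q\in\mathcal B(a,b)$, such that

$$p_{10}<p_{01}<p_{10}+\gamma p_{11},\qquad D_{\mathrm{KL}}(p\|q)\le E_{\rm poly}+\xi.$$

Set $u:=p_{11}+p_{01}-p_{10}$ and $\beta:=p_{11}/u$. Then $\alpha^*<\beta<1$ and $u+2p_{10}+p_{00}=1$.

Given an instance of Fact 2.1, define $P$ as follows.

- With probability $u$, the task is a uniform element of the universe.
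- With probability $2p_{10}$, it is a uniform *token* in $\{1,\dots,2k\}$.
- With probability $p_{00}$, it is a task that no model solves.

There are $m=2km_0$ models $(i,j)$, and model $(i,j)$ solves the elements of $F_i$ and token $j$. Call an ensemble *weak* if its underlying sets cover at most a $\beta$ fraction of the universe. The reduction runs the selector on $n$ tasks from $P$ and accepts if the output is not weak. It never accepts a NO instance.

Consider a YES instance and a weak ensemble $S$. Choose a set $A$ of exactly $k$ tokens containing those solved by $S$. Let $S'$ pair the $k$ covering sets with the $k$ tokens outside $A$. Enlarge the elements solved by $S$ to an event of probability $\beta u$ among the element tasks, and let $V$ be the union of this event with $A$. The joint law of $(\mathbf 1_V,U(X,S'))$ is exactly $p$, because

$$\Pr[11]=\beta u=p_{11},\qquad\Pr[10]=p_{10},\qquad\Pr[01]=(1-\beta)u+p_{10}=p_{01}.$$

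Obtain $Q$ from $P$ by multiplying the probability of cell $ij$ by $q_{ij}/p_{ij}$. Then $\mathrm{OPT}(Q)\ge v_Q(S')\ge a$ and $v_Q(S)\le Q(V)\le b$. The assumed exponent and Lemma A.1 give

$$\Pr_P[\widehat S=S]\le e^{h(m)-n\xi}+e^{-2n\xi^2/\omega^2},$$

where $\omega$ depends only on $p$ and $q$. There are at most $2^m$ weak ensembles, so their total probability is at most $1/4$ for some $n$ polynomial in $m$.

The reduction samples only from $P$, while $S'$ and $Q$ appear only in the analysis. Sampling with fair coins introduces negligible error and cannot cause a NO instance to be accepted. The same is true of the later reductions. Hence $\mathrm{NP}\subseteq\mathrm{RP}$. ∎

### A.4 Proof of Corollary 3.1

By the standard duality for KL projection onto a half-space,

$$\min_{p\in\mathcal R_{\rm poly}}D_{\mathrm{KL}}(p\|q)=-\log\inf_{z\ge1}\big(q_{00}+q_{10}z+q_{01}/z+q_{11}z^\gamma\big).\tag{4}$$

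The expression in parentheses does not decrease when mass has its first index changed from 0 to 1, or its second from 1 to 0. We may therefore take the marginals of $q$ to be exactly $b$ and $a$. Writing $t=q_{11}\in[0,b]$, we obtain $e^{-E_{\rm poly}}=\max_t\min_{z\ge1}G_t(z)$, where

$$G_t(z):=1+b(z-1)-a(1-1/z)+tH(z),\qquad H(z):=1+z^\gamma-z-1/z.$$

The function $H$ is strictly concave, with $H(1)=0$ and $H'(1)>0$, and tends to $-\infty$. It is thus positive on $(1,z_0)$ and negative beyond $z_0$. Each $G_t$ is strictly convex in $\log z$. We exhibit a saddle point in each phase.

- **$\alpha\le\alpha_1$.** The minimizer of $G_0$ is $z=\alpha^{-1/2}\ge z_0$. There $H\le0$, so $t=0$ is optimal. The value is $1-a(1-\sqrt\alpha)^2$.
- **$\alpha_2\le\alpha<\alpha^*$.** The minimizer of $G_b(z)=1-a+a((1-\alpha)/z+\alpha z^\gamma)$ satisfies $z^{1+\gamma}=(1-\alpha)/(\gamma\alpha)$ and lies in $(1,z_0]$. There $H\ge0$, so $t=b$ is optimal. The value is $1-a+ae^{-\mathrm{kl}(\alpha^*,\alpha)}$.
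- **$\alpha_1<\alpha<\alpha_2$.** Here $G_0'(z_0)>0>G_b'(z_0)$, so $G_t'(z_0)=0$ for some $t$. Since $H(z_0)=0$, this is a saddle point, with value $1-a(z_0-1)(1/z_0-\alpha)$.

For $\alpha\ge\alpha^*$, the table with $t=b$ itself lies in $\mathcal R_{\rm poly}$, so the exponent is zero.

For $E_{\rm exact}$, replace $\gamma$ by zero. Then $H\le0$ everywhere, and the first case always applies. Finally, if $\alpha>\alpha_1$, the original $H$ is positive at the unique minimizer of $G_0$. Hence $\min_zG_t>\min_zG_0$ for small $t>0$, and $E_{\rm poly}<E_{\rm exact}$. ∎

## B OMITTED PROOFS FOR SECTION 4

### B.1 Proof of Theorem 4.1

**Correctness.** Let $S^*$ be optimal, and set $x:=(\alpha^*-\alpha)/(1-\alpha)$ and $\lambda:=x/\alpha$. If $v_P(S)<\alpha\,\mathrm{OPT}(P)$, then

$$W_n(S):=\prod_{i=1}^n\Big(1+\lambda\big(U(X_i,S)-\alpha U(X_i,S^*)\big)\Big)$$

is a nonnegative supermartingale starting at one. By Ville's inequality and a union bound, the probability that any such process ever reaches $M/\delta$ is at most $\delta$. It remains to show that $W_n(\widehat S_n)\ge M/\delta$ at stopping.

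Define

$$\ell_{10}:=\log(1+\lambda),\qquad\ell_{11}:=\log\frac{\alpha^*}{\alpha},\qquad\ell_{01}:=\log\frac{1-\alpha}{1-\alpha^*}=-\log(1-x).$$

By (2),

$$\log W_n(\widehat S_n)=n_{10}\ell_{10}+n_{11}\ell_{11}-n_{01}\ell_{01}\ge n_{10}(\ell_{10}-\ell_{01})+n_{11}(\ell_{11}-\gamma\ell_{01}).$$

The coefficient of $n_{11}$ equals $K_\alpha/\alpha^*$. The coefficient of $n_{10}$ exceeds it by

$$\log(1+x\alpha/\alpha^*)+(1-\gamma)\log(1-x).$$

For $\alpha\ge2/5$, we have $\alpha/\alpha^*\ge0.63$ and $0<x\le0.39$. Also, $1-\gamma\le0.42$. The excess is therefore at least $\log(1+0.63x)+0.42\log(1-x)$. This concave function vanishes at zero and exceeds $0.01$ at $x=0.39$, so it is nonnegative in between. Thus

$$\log W_n(\widehat S_n)\ge(n_{10}+n_{11})K_\alpha/\alpha^*,$$

which is at least $\log(M/\delta)$ at stopping.

**Stopping time.** By Lemma 3.1, the algorithm has stopped once $S^*$ has solved $\lceil\log(M/\delta)/K_\alpha\rceil$ tasks. Each success takes $1/\mathrm{OPT}(P)$ tasks in expectation. Efficiency follows from the same lemma.

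**Lower bound.** Since $T\mu K_\alpha<1$, we can choose a rational $\beta>\alpha^*$, a number $\alpha'<\alpha$, and $\xi>0$ such that $r:=\mu\,\mathrm{kl}(\beta,\alpha')$ satisfies

$$(1+2\xi)\,T\,(r+\xi)\le1-\xi.$$

Take an instance of Fact 2.1, deciding it by enumeration if $k<k_0$. Otherwise use its sets as models. Under $P$, a task is a uniform element with probability $\mu$, and is solved by no model with the remaining probability.

Choose $\delta$ so that $L:=\log(1/\delta)$ is polynomial in $m$ and $h(m)\le\xi TL$. Run the rule for at most $n:=\lfloor(1+2\xi)TL\rfloor$ tasks. Accept if it returns sets covering more than a $\beta$ fraction of the universe. A NO instance is never accepted.

On a YES instance, $\mathrm{OPT}(P)=\mu$, and Markov's inequality gives $\Pr_P[\tau_\delta\le n]\ge\xi/(1+2\xi)$. Fix $S$ covering at most a $\beta$ fraction. Enlarge its successes to an event $V$ of probability $\mu\beta$ among the element tasks. Let $Q$ rescale $V$ to probability $\mu\alpha'$ and the other element tasks to probability $\mu(1-\alpha')$. Then $D_{\mathrm{KL}}(P\|Q)=r$, $\mathrm{OPT}(Q)=\mu$, and $v_Q(S)<\alpha\mu$. Correctness under $Q$ and Lemma A.1 give

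$$\Pr_P[\tau_\delta\le n,\ \widehat S=S]\le\delta e^{n(r+\xi)}+e^{-\Omega(n)}\le e^{-\xi L}+e^{-\Omega(n)},$$

with constants independent of the instance. For a sufficiently large polynomial $L$, the sum over all such $S$ is at most half of $\xi/(1+2\xi)$. The reduction accepts with constant probability, and repetition gives $\mathrm{NP}\subseteq\mathrm{RP}$. ∎

### B.2 Proof of Proposition 4.1

**Lower bound.** Fix $\theta>0$ with $1/\theta>1/\alpha+1/k$. For each ensemble $S$, choose a model $c\notin S$. Obtain $Q_S$ by multiplying the probability of every outcome covered by $S$ by $\theta$, and placing the freed mass on the outcome where only $c$ succeeds.

Removing some member of $S$ loses at most a $1/k$ fraction of its coverage. Replacing that member by $c$ shows that

$$\mathrm{OPT}(Q_S)\ge\big(\theta(1-1/k)+1-\theta\big)v_P(S)=(1-\theta/k)\,v_P(S).$$

Since $v_{Q_S}(S)=\theta v_P(S)$ and $\theta<\alpha(1-\theta/k)$, returning $S$ is an error under $Q_S$. This also holds if $v_P(S)=0$, in which case $Q_S=P$.

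Apply Lemma A.1 with $\phi=U(X,S)\log(1/\theta)$ and $r=\mathrm{OPT}(P)\log(1/\theta)$. For $n=\lfloor(1-\xi)\log(1/\delta)/(r+\xi)\rfloor$, summing over $S$ gives

$$\Pr_P[\tau_\delta\le n]\le M\big(\delta^\xi+e^{-\Omega(n)}\big),$$

which tends to zero as $\delta\downarrow0$. Letting $\xi\downarrow0$ and $1/\theta\downarrow1/\alpha+1/k$ proves the bound.

**Upper bound.** Draw $n=\lceil\log(2M/\delta)/\log(1/\alpha)\rceil$ tasks. If some ensemble solves all of them, return it. Otherwise run Algorithm 2 on fresh tasks with error probability $\delta/2$. The first stage errs with probability at most $M\alpha^n\le\delta/2$, and it always stops when $\mathrm{OPT}(P)=1$. ∎

## C OMITTED PROOFS FOR SECTION 5

### C.1 Proof of Theorem 5.1

Write $\mathcal R_{\rm gr}=\{f\ge0\}$, where $f(p):=p_{10}-p_{01}+p_{01}\log(1+p_{11}/p_{01})$ is continuous and concave.

**Upper bound.** Fix a rival. Let $r_j$ be the fraction of sampled tasks that it solves and that remain uncovered after $j$ greedy steps. Let $o_j$ be the gain of step $j$ outside the rival's successes. The total gain of that step is at least $r_{j-1}/k$. If $r_k>0$, then

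$$\frac1k\le\frac{r_{j-1}-r_j+o_j}{r_{j-1}}\le\log\frac{r_{j-1}}{r_j}+\frac{o_j}{r_k}.$$

Summing gives $1\le\log(1+p_{11}/p_{01})+p_{10}/p_{01}$, so the empirical table lies in $\mathcal R_{\rm gr}$. If $r_k=0$, membership is immediate. The upper-bound argument of Appendix A.3 now applies.

**Tightness.** By Lemma A.2 and concavity, choose positive tables $p,q$ with $f(p)>0$, $q\in\mathcal B(a,b)$, and $D_{\mathrm{KL}}(p\|q)\le E_{\rm gr}+\xi$. Put $r:=p_{01}$ and $s:=p_{01}+p_{11}$. Since $f(p)>0$, there is a rational $t\in(0,1)$ with $t<\log(s/r)$ and $1-t<p_{10}/r$.

Take $k$ large with $\ell:=tk$ an integer, and put $r_j:=s(r/s)^{j/\ell}$. Tasks are uniform on $[0,1)\times\{1,\dots,k\}$. There are three kinds of models.

- For $i\le k$, *column* $i$ solves $[0,s)\times\{i\}$.
- For $j\le\ell$, *inner row* $j$ solves the tasks whose first coordinate lies in $[r_j,r_{j-1})$.
- The $k-\ell$ *outer rows* divide equally the tasks whose first coordinate lies in $[s,s+p_{10})$.

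The rows are disjoint, and the inner rows have strictly decreasing masses. For large $k$, inner row $j$ has mass greater than $r_{j-1}/k$, which is the gain of a column after the first $j-1$ inner rows are chosen. Each outer row has mass greater than $r/k$. Population greedy therefore selects exactly the $k$ rows.

These are finitely many strict inequalities, so empirical greedy does the same with probability tending to one as $n\to\infty$. The table of the rows against the columns is $p$. Reweighting it to $q$ and applying Lemma A.1 excludes every exponent above $E_{\rm gr}+2\xi$.

**Strict inequality.** Let $q$ be an optimal table from Appendix A.4, with marginals $b$ and $a$, and let $z$ minimize the expression in (4). Since $E_{\rm poly}>0$, we have $z>1$. The projection of $q$ is $p_{ij}=\rho_{ij}q_{ij}$, where

$$(\rho_{00},\rho_{10},\rho_{01},\rho_{11})\propto(1,\ z,\ 1/z,\ z^\gamma).$$

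It satisfies $p_{01}=p_{10}+\gamma p_{11}$. We find a pair of smaller divergence in $\mathcal R_{\rm gr}\times\mathcal B(a,b)$. Let $\Delta:=e_{10}+e_{01}-e_{00}-e_{11}$, a direction that preserves both marginals.

*Case $0<q_{11}<b$.* Here $0<p_{11}/p_{01}<e-1$. Since $\log(1+y)>\gamma y$ for $0<y<e-1$, we have $f(p)>0$. Moving $p$ slightly toward $q$ reduces the divergence.

*Case $q_{11}=b$.* Here $p_{10}=q_{10}=0$ and $p_{11}/p_{01}=e-1$. Use $q+\eta\Delta$ and $p+\eta y\Delta$, with $y:=\rho_{00}\rho_{11}/\rho_{01}$. The right derivative of the divergence at $\eta=0$ is

$$\rho_{00}+\rho_{11}-\rho_{01}-y=-\frac{(\rho_{00}-\rho_{01})(\rho_{11}-\rho_{01})}{\rho_{01}}<0.$$

*Case $q_{11}=0$.* Here $p_{11}=0$ and $p_{01}=p_{10}$. Use $q-\eta\Delta$ and $p+\eta\rho_{10}(e_{11}-e_{10})$. The right derivative is $\rho_{01}-\rho_{00}<0$.

In the last two cases, $f$ and its derivative along the perturbation vanish at $\eta=0$, so the constraint is violated by at most $O(\eta^2)$. Moving $O(\eta^2)$ mass of $p$ from cell 00 to cell 10 restores it and changes the divergence by $O(\eta^2)$. For small $\eta$, the divergence is strictly below $E_{\rm poly}$. ∎

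### C.2 Proof of Theorem 5.2

**Reduction.** Fix a rational $\beta\in(\alpha^*,\alpha^*+\varepsilon]$ and take an instance of Fact 2.1. We may assume that $m_0\ge k$ is large. Make $R:=m_0^6$ copies of each set, so that $m=m_0^7$, and put $\sigma:=8\varepsilon\le1/8$.

Under $P_0$, draw a uniform element. Each copy of a set containing it succeeds independently with probability $1-\sigma$, and all other models fail. Run the selector on $n=\lfloor k\log m/(80\varepsilon)\rfloor$ tasks from $P_0$. Accept if the sets underlying its output cover more than a $\beta$ fraction. A NO instance is never accepted.

On a YES instance, relabel so that $F_1,\dots,F_k$ partition the universe. Choose $J_1,\dots,J_k$ independently and uniformly from $\{1,\dots,R\}$. Define $P_J$ like $P_0$, except that copy $J_i$ of $F_i$ always succeeds on $F_i$. Call these copies *reliable*. Then $\mathrm{OPT}(P_J)=1$.

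**The reliable copies remain hidden.** Let $n_i$ be the number of sampled elements in $F_i$, and put $\bar n:=3\log m_0/(2\sigma)$. Since $\mathbb E n_i\le\bar n/2$ and $\bar n\ge12\log m_0$, a Chernoff bound gives $\Pr[n_i>\bar n]\le e^{-\bar n/6}\le m_0^{-2}$. Thus all $n_i\le\bar n$ with probability $1-o(1)$. Condition on such a sequence of elements. Then

$$\pi_i:=(1-\sigma)^{n_i}\ge e^{-2\sigma\bar n}=m_0^{-3}.$$

Let $Z_{ij}$ equal $1/\pi_i$ if copy $j$ of $F_i$ solves all $n_i$ of these tasks, and zero otherwise. Set $\bar Z_i:=R^{-1}\sum_jZ_{ij}$. Under $P_0$, the variables $\bar Z_i$ are independent, with mean one and variance at most $m_0^{-3}$. After averaging over $J$, the likelihood ratio of the sample with respect to $P_0$ is $\prod_i\bar Z_i$. Its variance is at most $(1+m_0^{-3})^k-1=o(1)$, so the two sample laws are $o(1)$ apart in total variation.

Under $P_J$, averaged over $J$, the output contains the reliable copy of $F_i$ with probability

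$$\mathbb E_{P_0}\Big[\prod_{i'\ne i}\bar Z_{i'}\cdot\frac1R\sum_{j:\,(i,j)\in\widehat S}Z_{ij}\Big]\le\frac{k}{R\pi_i}\le\frac k{m_0^3}.$$

Hence it contains no reliable copy with probability $1-o(1)$.

**Unreliable copies lose coverage.** Suppose $\widehat S$ contains no reliable copy and its underlying sets cover a fraction $y\le\beta$. Counted with repetition, these sets cover a random element once on average. A fraction at least $2y-1$ is therefore covered exactly once. Since $2\beta-1>1/4$,

$$v_{P_J}(\widehat S)\le y-\sigma(2y-1)\le\beta-\sigma(2\beta-1)<\alpha^*-\varepsilon.$$

The assumed guarantee thus forces $y>\beta$ with probability at least $1/2-o(1)$ under $P_J$, averaged over $J$, and hence also under $P_0$. The reduction accepts YES instances with constant probability, so $\mathrm{NP}\subseteq\mathrm{RP}$. ∎
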